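# "Shift, Then Fetch": Finding Triangles and Small Subgraphs in the Congested Clique without a Routing Theorem

Claude

*Autonomous unpublished manuscript*

> *Simplify, simplify.*
>
> *(Henry David Thoreau, Walden)*

## Abstract

Let $G$ be a graph whose $n$ vertices are processes, each knowing its own neighbors, and suppose that any two processes can exchange $O(\log n)$ bits per round. How quickly can they decide whether $G$ contains a given graph on $d\ge 3$ vertices, for constant $d$? Dolev, Lenzen, and Peled proved that $O(n^{(d-2)/d}/\log n)$ rounds suffice deterministically. We give a short proof that needs neither a routing theorem nor Hall's theorem. Each process sends out one cyclic shift of its row of the adjacency matrix, after which all required data can be delivered directly.

The same step gives a short proof of their randomized bound for graphs with $t$ triangles, using a variant of their sampling algorithm. The variant is always correct and takes $O\big(1+n^{1/3}/((t^{2/3}+1)\log n)\big)$ rounds in expectation. Its analysis does not distinguish between scattered and clustered triangles.

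## 1 Introduction

In the congested clique, every node can talk to every other node, but only in short messages. An algorithm is therefore fast if it spreads its traffic evenly over the links. The usual way to achieve this is to bound how much each node sends and receives, and then to invoke a general routing theorem.

Dolev, Lenzen, and Peled [9] used this approach to prove two main results for general input graphs.

* **Deterministic detection** [9, Theorem 3.8]. Any fixed $d$-vertex subgraph can be detected in $O(n^{(d-2)/d}/\log n)$ rounds.
* **Randomized detection** [9, Theorem 5.14]. There is an always correct triangle detection algorithm with the following property. If $G$ has at least $t\geq 1$ triangles and $\varepsilon\ge n^{-O(1)}$, then with probability at least $1-\varepsilon$ it stops within $O(\min\{n^{1/3}t^{-2/3}\ln^{2/3}\varepsilon^{-1}+\ln\varepsilon^{-1},\,n^{1/3}\})$ rounds.

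Bounds on numbers of rounds are understood to be rounded up. The deterministic algorithm finds every copy of the subgraph, and for listing triangles its running time is optimal [10]. For merely detecting triangles, fast matrix multiplication has since led to better exponents [5, 6]. Our concern here is the proofs of the two results above.

The proof of the first splits the vertices into $n^{1/d}$ parts and makes each node responsible for one $d$-tuple of parts. It then counts the messages at each source and destination and divides them into batches. Each batch is scheduled by decomposing a regular bipartite multigraph into perfect matchings, using Hall's theorem. Censor-Hillel's survey [4] presents the same argument, citing the scheduling lemma. A recent extension to hypergraphs [1] cites Lenzen's more general routing theorem [11] instead.

The proof of the second result uses the randomized routing theorem of Lenzen and Wattenhofer [12] and a Chernoff bound. It sorts pairs of triangles by their overlap, treats "scattered" triangles by inclusion-exclusion, and treats "clustered" triangles by finding an edge that lies in many of them.

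**Detailed Contributions.** In Section 3, we replace the routing machinery with one formula. To make the $s\times s$ blocks of the adjacency matrix $A$ available to everyone, node $u$ sends the bit $A[u,v]$ to node $su+v \bmod n$. This takes one round. Read row by row, any block then lies on cyclically consecutive nodes, so it is spread as evenly as possible. The deterministic theorem follows immediately for every $n$, with no schedule to compute and no count of the sources' loads.

In Section 4, we prove the randomized bound, and save up to a factor of $\log n$ in doing so. Nodes sample arithmetic progressions, which the same formula serves. To bound the probability of success, we ignore all but $\lceil n/s\rceil$ of the triangles. With so few triangles left, one crude estimate covers every way in which two of them can overlap.

Section 3 uses no outside result. Section 4 uses only Bertrand's postulate and the first two terms of inclusion-exclusion. We do not revisit the separate algorithms for sparse graphs in [9].

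Most of the ingredients are old. The assignment of tuples to nodes, the omission of identifiers from messages, the doubling of the sample size, and the use of inclusion-exclusion are all from [9]. Placing matrix entries by a linear formula is the *skewed storage* of Budnik and Kuck [3]. Round-robin relaying appears in [2] and in Chechik's routine in [9, Section 4]. Closest to our first step is the work of Censor-Hillel and Paz [7]. They remark in a footnote that the routing for block matrix multiplication can be made explicit. For Strassen's algorithm they also use a lattice layout, due to Luo and Drake, that spreads blocks evenly, and they set it up with the routing lemma of [9]. Random progressions are the two-point samples of Chor and Goldreich [8], and combining pairwise independence with a second-order estimate is familiar from [13]. Passing to a subfamily is likewise a standard device in second-moment arguments. Our contribution is to combine these ideas so that the routing theorems and the case analysis are no longer needed.

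## 2 Model and Problem

We identify the set of nodes with $V=\mathbb Z_n=\{0,\dots,n-1\}$, where $n\geq 3$. Arithmetic on node names is modulo $n$, and $\log$ has base 2. Computation proceeds in synchronous rounds. In a round, each node may send a separate message of $O(\log n)$ bits to each node. We count only rounds, although all our local computations take polynomial time.

The input is a simple graph $G=(V,E)$ with adjacency matrix $A$, and node $u$ initially knows row $u$ of $A$. For a fixed graph $M_d$ on $d\ge3$ vertices, all nodes must learn whether $G$ contains a copy of $M_d$. (For $d\le2$, one round trivially suffices.) Hidden constants may depend on $d$.

## 3 A Deterministic Algorithm for General Graphs

We first show how nodes can retrieve blocks of $A$, and then say which blocks they should retrieve.

### 3.1 Message Passing by Cyclic Shifts

Fix a size $s\in\{1,\dots,n\}$ known to all nodes.

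**Definition 3.1.** A *query* is a tuple $(\lambda;a_1,\dots,a_d)$ of elements of $\mathbb Z_n$ in which $\lambda$ is invertible. It specifies the sets
$$X_k=\{a_k+\lambda i : 0\le i<s\},\qquad k=1,\dots,d.$$
Its *answer* consists of the entries of $A$ in the blocks $X_k\times X_l$ with $k<l$.

In this section we only need $\lambda=1$, for which the sets are cyclic intervals.

> **Algorithm 1: Fetch.**
>
> 1. Every node $u$ sends, for each $v\in V$, the bit $A[u,v]$ to node $su+v$.
> 2. Every node $w$ sends to each querying node $x$ the bits from Step 1 that lie in the blocks of $x$. They are sent as one string, block after block, and by row index within a block.

**Lemma 3.2.** *Suppose that each node has at most one query and that all queries are known to all nodes. Then Fetch delivers all answers in $O(1+s^2/(n\log n))$ rounds.*

*Proof.* For fixed $u$, the map $v\mapsto su+v$ is a bijection. So Step 1 takes one round, and afterwards node $w$ holds $A[u,w-su]$ for every $u$.

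Consider a block $X_k\times X_l$. Its entry $(a_k+\lambda i,\;a_l+\lambda j)$ is held by node
$$(sa_k+a_l)+\lambda\,(si+j).$$
For $0\le i,j<s$, the integer $si+j$ takes each of the values $0,\dots,s^2-1$ exactly once. Since $\lambda$ is invertible, each node holds at most $\lceil s^2/n\rceil$ entries of the block.

Thus Step 2 sends at most $\binom d2\lceil s^2/n\rceil$ bits from any node $w$ to any node $x$. Node $x$ can compute which entries these are, so no identifiers are needed, and each message can carry $\lceil\log n\rceil$ of them. ∎

### 3.2 ShiftPartition - Finding subgraphs deterministically

Let $q=\lfloor n^{1/d}\rfloor$ and $s=\lceil n/q\rceil$. Assign the $q^d\le n$ tuples in $\{0,\dots,q-1\}^d$ to distinct nodes, in lexicographic order.

> **Algorithm 2: ShiftPartition.**
>
> 1. Run Fetch, where the node with tuple $(c_1,\dots,c_d)$ has the query $(1;c_1s,\dots,c_ds)$.
> 2. Each node that sees a copy of $M_d$ among the edges in its answer announces this to all nodes.
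> 3. Return **true** if there was an announcement, and **false** otherwise.

**Theorem 3.3.** *For every constant $d\ge3$, ShiftPartition decides whether $G$ contains $M_d$ in $O(n^{(d-2)/d}/\log n)$ rounds. Moreover, every copy of $M_d$ is seen by some node.*

*Proof.* Nodes announce only copies that exist. Conversely, let $v_1,\dots,v_d$ be the vertices of a copy, and put $c_k=\lfloor v_k/s\rfloor<q$. The node with tuple $(c_1,\dots,c_d)$ has $v_k\in X_k$ for all $k$, so it sees every edge of the copy.

The queries depend only on $n$ and $d$, so they are known to all nodes. As $q\ge n^{1/d}/2$, we have $s=O(n^{1-1/d})$, and Lemma 3.2 gives the stated running time. ∎

## 4 Randomization

When $G$ has many triangles, smaller queries suffice if they are chosen at random.

We may assume that $n$ is prime. Indeed, by Bertrand's postulate there is a prime between $n$ and $2n$. Pad $G$ with isolated vertices up to the least such prime, and let each node simulate at most two nodes. This preserves the triangles and changes the bounds below only by constant factors. Every nonzero $\lambda\in\mathbb Z_n$ is now invertible.

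### 4.1 The algorithm

Let $s_m=2^m\lceil\sqrt{n\log n}\,\rceil$ for $m\ge0$. The algorithm does not need to know the number of triangles or a target error probability.

> **Algorithm 3: ShiftSample.**
>
> For $m=0,1,2,\dots$, as long as $s_m\le n^{2/3}$:
>
> 1. Each node chooses $\lambda\in\mathbb Z_n\setminus\{0\}$ and $a_1,a_2,a_3\in\mathbb Z_n$, uniformly and independently. It sends the query $(\lambda;a_1,a_2,a_3)$ to all nodes.
> 2. Run Fetch with $s=s_m$.
> 3. Each node that sees a triangle announces this to all nodes. If there was an announcement, return **true**.
>
> If the loop ends without returning, run ShiftPartition for triangles and return its output.

### 4.2 Round complexity

Write $f(s)=s^2/(n\log n)$.

**Lemma 4.1.** *Iterations $0,\dots,m$ together take $O(f(s_m))$ rounds. The entire algorithm always takes $O(f(n^{2/3}))=O(n^{1/3}/\log n)$ rounds.*

*Proof.* A query has $O(\log n)$ bits, and $f(s_m)\ge1$. By Lemma 3.2, iteration $m$ therefore takes $O(f(s_m))$ rounds. Since $f(s_{m+1})=4f(s_m)$, the sum of these bounds is at most a constant times its last term. The second statement follows from the loop condition and Theorem 3.3. ∎

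#### 4.2.1 Bounding the probability of success

The following observation replaces the distinction between scattered and clustered triangles.

**Claim 4.2.** *Let $0<p\le1$. Let $E_1,\dots,E_t$ be events of probability $\alpha$ each, such that $\Pr[E_i\cap E_j]\le p\alpha$ whenever $i\ne j$. Then at least one of them occurs with probability at least $\frac\alpha2\min\{t,1/p\}$.*

*Proof.* Keep only the first $h=\min\{t,\lceil1/p\rceil\}$ events. Then $(h-1)p\le1$, and the first two terms of inclusion-exclusion give
$$\Pr[E_1\cup\dots\cup E_h]\;\ge\; h\alpha-\binom h2p\alpha\;=\;h\alpha\Big(1-\frac{(h-1)p}{2}\Big)\;\ge\;\frac{h\alpha}{2}.\qquad∎$$

**Lemma 4.3.** *If $G$ has at least $t\ge1$ triangles, then an iteration with size $s$ finds none of them with probability at most*
$$\exp\Big(-\frac12\min\Big\{\frac{ts^3}{n^2},\frac{s^2}{n}\Big\}\Big).$$

*Proof.* Put $p=s/n$, and consider one node with its sets $X_1,X_2,X_3$. Say that it *hits* a triangle with vertices $v_1<v_2<v_3$ if $v_k\in X_k$ for $k=1,2,3$. A node sees every triangle that it hits. For each value of $\lambda$, the three sets are independent uniform translates of a set of size $s$. Each triangle is therefore hit with probability exactly $p^3$.

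Two distinct triangles $v_1<v_2<v_3$ and $v_1'<v_2'<v_3'$ have $v_k\ne v'_k$ for some $k$. For any distinct $i,j\in\{0,\dots,s-1\}$, the equations
$$a_k+\lambda i=v_k,\qquad a_k+\lambda j=v_k'$$
have exactly one solution $(a_k,\lambda)$, because $n$ is prime. Hence
$$\Pr[v_k,v_k'\in X_k]\le\frac{s(s-1)}{n(n-1)}\le p^2.$$
Given $(a_k,\lambda)$, the other two vertices of the first triangle lie in their sets with probability $p^2$. So both triangles are hit with probability at most $p^4$.

By Claim 4.2 with $\alpha=p^3$, the node hits some triangle with probability at least $\beta=\frac12\min\{tp^3,p^2\}$. The nodes choose independently, so all of them fail with probability at most $(1-\beta)^n\le e^{-n\beta}$. ∎

#### 4.2.2 Deriving the running time

**Theorem 4.4.** *ShiftSample always decides correctly whether $G$ contains a triangle, and always stops within $O(n^{1/3}/\log n)$ rounds. If $G$ has at least $t\ge1$ triangles, then for every $0<\varepsilon<1$, with probability at least $1-\varepsilon$ it stops within*
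$$O\Big(1+\frac{n^{1/3}\,t^{-2/3}\ln^{2/3}\varepsilon^{-1}+\ln\varepsilon^{-1}}{\log n}\Big)$$
*rounds. The hidden constants are absolute.*

*Proof.* The algorithm either sees a triangle or returns the output of ShiftPartition, so it is correct. The worst-case bound is part of Lemma 4.1.

Put $L=\ln\varepsilon^{-1}$ and
$$s^*=\max\big\{(2Ln^2/t)^{1/3},\,(2Ln)^{1/2}\big\}.$$
Let $m\geq 0$ be minimal with $s_m\ge s^*$. If $s_m\le n^{2/3}$, then by Lemma 4.3 the algorithm continues past iteration $m$ with probability at most $e^{-L}=\varepsilon$. If $s_m>n^{2/3}$, then the worst-case bound is itself $O(f(s_m))$. Either way, Lemma 4.1 shows that $O(f(s_m))$ rounds suffice with probability at least $1-\varepsilon$. Finally, $s_m\le\max\{s_0,2s^*\}$ gives $f(s_m)=O(1+f(s^*))$, which is the claimed bound. ∎

This implies the randomized bound of [9] quoted in the introduction. It also yields bounds in expectation and with high probability.

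**Corollary 4.5.** *Suppose that $G$ has $t\ge0$ triangles. Then ShiftSample takes*
$$O\Big(1+\frac{n^{1/3}}{(t^{2/3}+1)\log n}\Big)$$
*rounds in expectation. For each constant $c>0$, with probability at least $1-n^{-c}$ it takes*
$$O\Big(\min\Big\{1+\frac{n^{1/3}}{(t^{2/3}+1)\log^{1/3}n},\ \frac{n^{1/3}}{\log n}\Big\}\Big)$$
*rounds.*

*Proof.* For $t=0$, both statements follow from the worst-case bound. For $t\ge1$, the second is Theorem 4.4 with $\varepsilon=n^{-c}$.

For the first, let $R$ be the number of rounds and put $K=1+n^{1/3}t^{-2/3}/\log n$. By Theorem 4.4, there is an absolute constant $C$ such that $\Pr[R>CKL]\le e^{-L}$ for all integers $L\ge1$. Therefore $\mathbb E[R]\le CK\sum_{L\ge0}e^{-L}=O(K)$. ∎

**Remark 4.6.** Claim 4.2 also removes the case analysis for the original algorithm TriSample of [9], in which each node examines a uniformly random set of $s$ vertices. Let $3\le s<n$ and $p=s/n$. The set contains a given triangle with probability
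$$\alpha=\frac{s(s-1)(s-2)}{n(n-1)(n-2)}\ge\frac29p^3.$$
Two distinct triangles span at least four vertices, so it contains both with probability at most $\alpha\,(s-3)/(n-3)\le p\alpha$. Thus Lemma 4.3 holds for TriSample with $1/9$ in place of $1/2$. TriSample still uses the routing theorem of [12] to deliver its messages, which ShiftSample avoids.
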